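# AN EXACT INTEGRAL TEST FOR GRADIENT SYSTEMS WITH STATIONARY MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior, in a Hilbert space, of the system
$$\dot x(t)+\int_0^tK(t-s)\,\nabla\Phi(x(s))\,ds=0,\qquad t\ge0 .$$
Let $\Phi$ be convex, have a minimizer, and have a gradient that is Lipschitz on bounded sets. We prove that every trajectory converges weakly to a minimizer if $K$ is integrable and its cosine transform is strictly positive. No moment, sign or regularity condition on $K$ is needed. Among nonnegative nonincreasing kernels, these two conditions are also necessary for convergence to hold for all such $\Phi$. In that class they further give the rate $o(1/t)$ for the values, as well as finite length of the bounded trajectories of analytic potentials on $\mathbb R^n$. For an arbitrary nonzero kernel $K\ge0$, integrability alone is equivalent to convergence for all the above convex potentials whose gradient has a small enough Lipschitz constant. Finally, the non-integrable kernels $t^{\gamma-2}$, $1<\gamma<2$, minimize the coercive ones at the faster rate $O(t^{-\gamma})$.

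*2020 Mathematics Subject Classification.* 45M05, 45N05, 34G20, 90C25.

*Key words and phrases.* Gradient system, memory, Volterra equation, convex potential, Łojasiewicz inequality.

## 1. Introduction

Let $H$ be a real Hilbert space and let $\Phi:H\to\mathbb R$ be smooth. Two classical theorems describe the orbits of $\dot x+\nabla\Phi(x)=0$. If $\Phi$ is convex and attains its minimum, they converge weakly to minimizers (Bruck [4]). If $\Phi$ is analytic on $\mathbb R^n$, the bounded ones have finite length (Łojasiewicz [13]).

Cabot [5] asked what becomes of convergence when the gradient is replaced by a weighted sum of its past values:
$$(S)\qquad \dot x(t)+\frac1{k(t)}\int_{t_0}^th(s)\,\nabla\Phi(x(s))\,ds=0 .$$
He proved a non-convergence theorem for convex potentials with non-isolated minima when $\int^\infty dt/k(t)=+\infty$, and asked whether finiteness of this integral implies convergence. The integral is finite exactly when the gradient observed at a given instant receives a finite total weight over all later times.

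For the weights $h(s)/k(t)$ the answer is now known to be negative. The choice $h=k=t^\alpha$, $t_0=0$, gives Nesterov's equation [17]. In finite dimension its trajectories converge for $\alpha\ge3$ [3, 10], but Morteza [14] constructed divergent ones for every $\alpha\in(1,3)$.

We show that Cabot's test is the right one when the weight of a gradient depends only on its age. The system is then
$$(M)\qquad \dot x(t)+\int_0^tK(t-s)\,\nabla\Phi(x(s))\,ds=0,\qquad x(0)=x_0,$$
with a real kernel $K\in L^1_{loc}([0,+\infty))$, and the test reads $K\in L^1(0,+\infty)$. Exponential kernels belong to both families and give the heavy ball with friction. In general, $(M)$ does not reduce to a differential equation.

Throughout, $\Phi$ is of class $\mathcal C^1$ and $\nabla\Phi$ is Lipschitz on bounded sets. We call $\Phi$ *admissible* if, in addition, it is convex and $\operatorname{argmin}\Phi\ne\emptyset$. Consider the condition
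$$(C)\qquad K\in L^1(0,+\infty)\quad\text{and}\quad K_c(\omega):=\int_0^\infty K(t)\cos(\omega t)\,dt>0\ \text{ for all }\omega\in\mathbb R .$$
Our results are the following.

- A nonzero kernel $K\ge0$ is integrable if and only if there is $L>0$ such that all trajectories converge weakly to minimizers for all admissible potentials with $L$-Lipschitz gradient (Theorem 5.1).
- Under $(C)$, weak convergence to a minimizer holds for every admissible potential (Theorem 5.2). For nonnegative nonincreasing kernels, $(C)$ is also necessary for this property (Theorem 5.3).
- For nonnegative nonincreasing kernels satisfying $(C)$, admissible potentials are minimized at the rate $o(1/t)$, and Łojasiewicz's theorem holds (Theorems 6.1 and 6.2).
- For $K(t)=t^{\gamma-2}/\Gamma(\gamma-1)$ with $1<\gamma<2$, which fails the test, coercive admissible potentials are minimized at the rate $O(t^{-\gamma})$ (Theorem 7.1).

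The scalar equation $(M)$ goes back to Levin and Nohel [11]. Positivity of $K_c$ is the standard hypothesis of the frequency-domain theory of Nohel and Shea [15] and Staffans [16]; see also [8]. The typical conclusion of that theory is that $\nabla\Phi(x(t))\to0$ along bounded solutions. This gives neither boundedness for non-coercive potentials nor convergence to one of many minimizers. For exponential kernels, convergence is due to Alvarez [2] in the convex case and to Haraux and Jendoubi [9] in the analytic case. Łojasiewicz's method has been applied to other equations with memory, for instance in [1, 18]. A Volterra inclusion of gradient type was studied by Goudou and Munier [7]; we have not been able to compare our hypotheses with theirs. The power kernel gives the Caputo gradient flow of order $\gamma$. The rate $O(t^{-\gamma})$ was proved in [12] for orders $\gamma\le1$, and orders in $(1,2)$ are examined on examples in [6].

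The main difficulty is that $K$ need not have any finite moment, so the error caused by the memory is not controlled by the dissipated energy. To handle it, we consider all correlations between the gradient and the time shifts of its primitive. Convexity bounds them from above, by the mechanism behind the multipliers of Zames and Falb [19]. They are also antisymmetric in the shift up to boundary terms, so the upper bound yields a lower bound. This two-sided estimate absorbs any part of $K$ with small $L^1$ norm.

## 2. Two model examples

We take $H=\mathbb R$ and $x_0=1$, and exhibit two obstructions to convergence. In the whole paper we write $g(t)=\nabla\Phi(x(t))$, and $*$ denotes convolution on $[0,+\infty)$. With $K_1(t)=\int_0^tK$, system $(M)$ is equivalent to
$$x=x_0-K_1*g. \tag{1}$$
The solutions considered in this section are global by Proposition 3.1 below.

**Proposition 2.1.** *Let $K\ge0$ with $\int_0^\infty K=+\infty$, and let $\Phi(\xi)=\frac\lambda2\max(\xi,0)^2$ with $\lambda>0$. Then $x(t)\to-\infty$.*

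*Proof.* We have $g\ge0$ everywhere and $g\ge\lambda/2$ on some interval $[0,\delta]$. By (1), $x(t)\le1-\frac{\lambda\delta}2K_1(t-\delta)$ for $t\geq\delta$. □

**Proposition 2.2.** *Let $K\ge0$ be nonincreasing, integrable and nonzero. If $K_c$ has a zero, there is $\lambda>0$ such that the solution for $\Phi(\xi)=\frac\lambda2\xi^2$ does not tend to $0$.*

*Proof.* Write $K(t)=\mu((t,+\infty))$ a.e., where $\mu$ is a positive measure on $(0,+\infty)$ with $\int r\,d\mu(r)=\int_0^\infty K<+\infty$. The Laplace transform $\widetilde K$ satisfies
$$p\,\widetilde K(p)=\int(1-e^{-pr})\,d\mu(r),$$
and the right-hand side is Lipschitz on $\{\operatorname{Re}p\ge0\}$. Writing $\widetilde K(i\omega)=K_c(\omega)-iK_s(\omega)$, we get
$$\omega K_c(\omega)=\int\sin(\omega r)\,d\mu(r),\qquad \omega K_s(\omega)=\int(1-\cos(\omega r))\,d\mu(r).$$
Let $\omega_0$ be the smallest positive zero of $K_c$. If $K_s(\omega_0)=0$, then $\mu$ is carried by $\frac{2\pi}{\omega_0}\mathbb N$, so $K_c(\omega_0/2)=0$, a contradiction. Hence $K_s(\omega_0)>0$.

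Set $\lambda=\omega_0/K_s(\omega_0)$. The function $\chi(p)=p+\lambda\widetilde K(p)$ vanishes at $i\omega_0$, so $\chi(\varepsilon+i\omega_0)=O(\varepsilon)$ as $\varepsilon\to0^+$. If $x(t)\to0$, then $\widetilde x(\varepsilon+i\omega_0)=o(1/\varepsilon)$. This contradicts the identity $\chi\,\widetilde x=1$ given by $(M)$. □

For nonnegative nonincreasing kernels, these will turn out to be the only obstructions, in any dimension.

## 3. Existence, uniqueness and the energy identity

**Proposition 3.1.** *System $(M)$ has a unique maximal solution $x\in\mathcal C^1([0,T^*),H)$. If $x$ is bounded, or if $\nabla\Phi$ is globally Lipschitz, then $T^*=+\infty$.*

*Proof.* Since $K_1$ is continuous, the contraction principle applied to (1) gives local existence and uniqueness. If $T^*<+\infty$ and $x$ is bounded, then $g$ and $\dot x$ are bounded. So $x$ has a limit at $T^*$, and the same principle extends it. If $\nabla\Phi$ is globally Lipschitz, Gronwall's lemma bounds $x$ on bounded intervals. □

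We write $\|\cdot\|$ for the $L^2$ norm and $\widehat w(\omega)=\int e^{-i\omega t}w(t)\,dt$, with values in the complexification of $H$. For $T<T^*$, set
$$g_T=g\,\mathbf 1_{[0,T]},\qquad d\sigma_T(\omega)=\frac1{2\pi}|\widehat{g_T}(\omega)|^2\,d\omega .$$
By Plancherel's theorem,
$$\int_{\mathbb R}\langle g_T(t),g_T(t-u)\rangle\,dt=\int\cos(\omega u)\,d\sigma_T(\omega). \tag{2}$$
For $K\in L^1$, this gives the energy identity
$$\Phi(x_0)-\Phi(x(T))=\int_0^T\langle g,K*g\rangle\,dt=\int K_c\,d\sigma_T. \tag{3}$$
The convergence proof uses (3) only through the following property:
$$\sup_{T<T^*}\sigma_T([-\Omega,\Omega])<+\infty\qquad\text{for every }\Omega>0. \tag{4}$$

**Proposition 3.2.** *Let $K\in L^1$ with $\kappa:=\int_0^\infty K>0$, and let $\Phi$ be bounded from below.*

(a) *If $(C)$ holds, then so does (4).*

(b) *There is $L>0$, depending only on $K$, such that (4) holds whenever $\nabla\Phi$ is $L$-Lipschitz.*

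*Proof.* Part (a) follows from (3), since $K_c$ is continuous and positive.

For (b), assume $\inf\Phi=0$. Choose $R>0$ and then $L>0$ such that
$$\int_R^\infty|K|\le\frac\kappa8,\qquad R^2L^2\|K\|_{L^1}^3\le\frac\kappa2,\qquad 4RL\|K\|_{L^1}\le1 .$$
Let $m_T=\max_{[0,T]}\Phi\circ x$ and $\delta(u)=\|g_T-g_T(\cdot-u)\|^2$. The inequality $\Phi(x-g/L)\ge0$ gives $|g|^2\le2L\Phi(x)$. Also $|\dot g|\le L|K*g|$ a.e. The set of $t$ for which exactly one of $t$, $t-u$ lies in $[0,T]$ has measure at most $2u$. Therefore
$$\delta(u)\le u^2L^2\|K\|_{L^1}^2\|g_T\|^2+4uLm_T .$$
Using this for $u\le R$, and $\delta(u)\le4\|g_T\|^2$ for $u>R$, we obtain
$$\int_0^T\langle g,K*g\rangle\,dt=\kappa\|g_T\|^2-\frac12\int_0^\infty K(u)\delta(u)\,du\ \ge\ \frac\kappa2\|g_T\|^2-\frac{m_T}2 .$$
By (3), $\Phi(x(T))+\frac\kappa2\|g_T\|^2\le\Phi(x_0)+m_T/2$ for all $T$. Hence $m_T\le2\Phi(x_0)$, and $\sigma_T(\mathbb R)=\|g_T\|^2\le4\Phi(x_0)/\kappa$. □

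## 4. Boundedness and convergence of the values

The next result is the core of the paper.

**Theorem 4.1.** *Let $K\in L^1$ with $\int_0^\infty K>0$, and let $\Phi$ be admissible. Assume that the solution $x$ satisfies (4). Then $T^*=+\infty$, the functions $x$ and $t\mapsto\int_0^tg$ are bounded, and*
$$\int_0^\infty\big(\Phi(x(t))-\min\Phi\big)\,dt<+\infty,\qquad\lim_{t\to+\infty}\Phi(x(t))=\min\Phi .$$

*Proof.* After rescaling $K$ and $\Phi$ and translating, we may assume that $\int_0^\infty K=1$ and $\Phi(0)=\min\Phi=0$. For $t<0$, set $g(t)=0$ and $x(t)=x_0$. For all real $t<T^*$, define
$$y(t)=x_0-\int_0^tg(s)\,ds,\qquad\psi(t)=\langle g(t),x(t)\rangle .$$
Then (1) becomes
$$x(t)=\int_0^\infty K(u)\,y(t-u)\,du. \tag{5}$$
By convexity, $\psi(t)\ge\Phi(x(t))\ge0$ for $t\ge0$, and
$$\langle g(t),w\rangle\le\psi(t)+\Phi(w)\qquad\text{for all }w\in H,\ t<T^*. \tag{6}$$

Fix $T\in[0,T^*)$ and put
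$$D_T=\int_0^T\psi\,dt,\qquad A_T=1+D_T+\max_{[0,T]}|y|^2 .$$
The constants below are independent of $T$. Let $\mathcal T$ be the set of real triples $(a,b,r)$ with $a\le b\le T$ and $b+r\le T$. Define
$$J(a,b,r)=\int_a^b\langle g(t),y(t+r)\rangle\,dt,\qquad J^*=\sup_{\mathcal T}|J|<+\infty .$$
If $(a,b,r)\in\mathcal T$, then $\mathcal T$ also contains $(a+r,b+r,-r)$ and $(a,b,r-u)$ for all $u\ge0$.

*Step 1: short shifts.* We claim that
$$|J(a,b,r)-J(a,b,r-u)|\le CD_T\qquad\text{for }(a,b,r)\in\mathcal T,\ 0\le u\le1. \tag{7}$$
Let $\phi(t)=(\sin t)/t$. For $s,t\in[0,T^*)$, set
$$F_s(t)=\int_0^t\phi(\tau-s)g(\tau)\,d\tau=\frac12\int_{-1}^1e^{i\omega s}\,\widehat{g_t}(\omega)\,d\omega .$$
By (4), $F_s(t)$ is bounded uniformly in $s$ and $t$. For $s\le t\le s+1$, integrate by parts in
$$\int_s^tg(\tau)\,d\tau=\int_s^t\frac{\dot F_s(\tau)}{\phi(\tau-s)}\,d\tau .$$
Since $1/\phi$ is $\mathcal C^1$ on $[0,1]$, we find $C_0>0$ such that $|y(t)-y(s)|\le C_0$ whenever $|t-s|\le1$.

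Let $L\ge1$ be a Lipschitz constant of $\nabla\Phi$ on the ball $\{|w|\le C_0\}$. On this ball, $\Phi(w)\le\frac L2|w|^2$. Put $w(s)=y(s)-y(s-u)$, which lies in the ball. By (6),
$$\frac{|w(s)|^2}L=\int_{s-u}^s\Big\langle g(t),-\frac{w(s)}L\Big\rangle dt\le\int_{s-1}^s\psi\,dt+\frac{|w(s)|^2}{2L}.$$
Hence $\int_{-\infty}^T|w(s)|^2ds\le2LD_T$. Applying (6) to $\pm w(t+r)$ gives
$$|\langle g(t),w(t+r)\rangle|\le\psi(t)+\frac L2|w(t+r)|^2 .$$
Integration over $[a,b]$ proves (7) with $C=1+L^2$.

*Step 2: arbitrary shifts.* We claim that
$$J^*\le CA_T. \tag{8}$$
Let $(a,b,r)\in\mathcal T$. By (5),
$$I:=\int_a^b\langle g(t),x(t+r)\rangle\,dt=\int_0^\infty K(u)\,J(a,b,r-u)\,du .$$
Where $t+r\ge0$, the integrand on the left is at most $\psi(t)+\psi(t+r)$, by (6). The remaining values of $t$ form an interval on which $x(t+r)=y(0)$, and they contribute at most $2\max_{[0,T]}|y|^2$. Thus $I\le2A_T$.

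Fix an integer $\ell$ with $\int_\ell^\infty|K|\le1/4$. For $u\le\ell$, we can apply (7) $\ell$ times. Since $\int_0^\infty K=1$, this gives
$$|J(a,b,r)-I|\le\int_0^\infty|K(u)|\,|J(a,b,r)-J(a,b,r-u)|\,du\le CD_T+\frac{J^*}2 .$$
Consequently
$$J\le CA_T+J^*/2\qquad\text{on }\mathcal T. \tag{9}$$
On the other hand, $\dot y=-g$, so that
$$J(a,b,r)+J(a+r,b+r,-r)=-\Big[\langle y(t),y(t+r)\rangle\Big]_{t=a}^{t=b}\ge-2A_T .$$
Applying (9) to the second term yields $J(a,b,r)\ge-(C+2)A_T-J^*/2$. Hence $J^*\le(C+2)A_T+J^*/2$, which proves (8).

*Step 3: a bound on $A_T$.* For $u\ge0$, let $N_T(u)=J(0,T,-u)-J(0,T,0)$. By (2) and (8), there is $C_1>0$ such that
$$N_T(u)=\int\frac{\sin(\omega u)}\omega\,d\sigma_T(\omega),\qquad|N_T(u)|\le C_1A_T .$$
In particular,
$$\int\frac{d\sigma_T(\omega)}{1+\omega^2}=\int_0^\infty e^{-u}N_T(u)\,du\le C_1A_T. \tag{10}$$
Since $J(0,T,0)=\frac12|x_0|^2-\frac12|y(T)|^2$, formula (5) gives
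$$\frac12|y(T)|^2+D_T=\frac12|x_0|^2+\int_0^\infty K(u)N_T(u)\,du. \tag{11}$$

Let $\varepsilon=1/(12C_1)$, and choose $K_0\in\mathcal C_c^\infty(0,+\infty)$ with $\|K-K_0\|_{L^1}\le\varepsilon$. The function
$$q(\omega)=\int_0^\infty K_0(u)\,\frac{\sin(\omega u)}\omega\,du$$
is bounded and rapidly decreasing. So there is $\Omega$ such that $|q(\omega)|\le\varepsilon/(1+\omega^2)$ for $|\omega|\ge\Omega$. By (4) and (10),
$$\int_0^\infty KN_T\,du\le\varepsilon C_1A_T+\int|q|\,d\sigma_T\le2\varepsilon C_1A_T+C .$$
Thus $\frac12|y(T)|^2+D_T\le C+A_T/6$ for every $T<T^*$. As $A_T$ is nondecreasing in $T$, it follows that $A_T\le1+3C+A_T/2$. Hence $A_T$ is bounded.

*Step 4: conclusion.* The function $y$ is bounded, and so is $x$ by (5). Therefore $T^*=+\infty$, and $\psi\in L^1(0,+\infty)$. The function $\Phi\circ x$ lies between $0$ and $\psi$ on $[0,+\infty)$. It is Lipschitz, because $g$ and $\dot x$ are bounded. So it is integrable and tends to $0$. □

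*Remark 4.1.* If $g\in L^2$ and $\int_0^\infty u|K(u)|\,du<+\infty$, the last term of (11) is bounded at once, because $|N_T(u)|\le u\|g\|^2$. Step 1 and the splitting in Step 3 remove the first assumption, and Step 2 removes the second.

## 5. Convergence of trajectories for convex potentials

**Proposition 5.1.** *Under the assumptions of Theorem 4.1, $x(t)$ converges weakly to a minimizer of $\Phi$.*

*Proof.* Keep the normalization and notation of Section 4. As in [10], we compare quantities attached to two minimizers, here $0$ and an arbitrary $z\in\operatorname{argmin}\Phi$. By (6), the function
$$T\mapsto\int_0^T\big(\psi-\langle g,z\rangle\big)\,dt=D_T+\langle y(T)-x_0,z\rangle$$
is nondecreasing. It is bounded, so it converges. Since $D_T$ converges, $\langle y(T),z\rangle$ has a limit. By (5) and dominated convergence, $\langle x(T),z\rangle$ has a limit too.

Let $z_1,z_2$ be weak sequential cluster points of the bounded curve $x$. Both are minimizers, because $\Phi$ is weakly lower semicontinuous and $\Phi(x(t))\to\min\Phi$. The preceding paragraph gives $\langle z_1-z_2,z_i\rangle=0$ for $i=1,2$. Hence $z_1=z_2$. □

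### 5.1. The integral test

**Theorem 5.1.** *Let $K\ge0$ be locally integrable and not a.e. zero. The following are equivalent.*

(i) $\int_0^\infty K<+\infty$.

(ii) *There is $L>0$ such that, for every $H$ and every admissible $\Phi$ with $L$-Lipschitz gradient, every trajectory of $(M)$ converges weakly to a minimizer.*

*Moreover, (ii) holds for every kernel $K\in L^1$, of any sign, with $\int_0^\infty K>0$.*

*Proof.* Propositions 3.2(b) and 5.1 give the last assertion, and hence (i)⇒(ii). Proposition 2.1 with $\lambda=L$ gives the converse. □

### 5.2. Convergence for all admissible potentials

**Theorem 5.2.** *Let $K$ satisfy $(C)$ and let $\Phi$ be admissible. Then every solution of $(M)$ is global and converges weakly to a minimizer, and $\Phi(x(t))\to\min\Phi$.*

*Proof.* We have $\int_0^\infty K=K_c(0)>0$. Apply Proposition 3.2(a), Theorem 4.1 and Proposition 5.1. □

When the weight of a gradient decreases with its age, the answer is complete.

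**Theorem 5.3.** *Let $K\ge0$ be nonincreasing, locally integrable on $[0,+\infty)$ and not a.e. zero. The following are equivalent.*

(i) *$K$ satisfies $(C)$.*

(ii) *For every $H$ and every admissible $\Phi$, every solution of $(M)$ is global and converges weakly to a minimizer.*

(iii) *For every $\lambda>0$, the same holds for the two scalar potentials $\frac\lambda2\xi^2$ and $\frac\lambda2\max(\xi,0)^2$.*

*Proof.* Theorem 5.2 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume (iii). Then $K\in L^1$ by Proposition 2.1, and $K_c$ has no zero by Proposition 2.2. Since $K_c$ is continuous and $K_c(0)>0$, condition $(C)$ holds. □

*Example 5.1.* For $a>0$, the kernel $(1+t)^{-a}$ is a positive mixture of decaying exponentials, each of which has a positive cosine transform. So property (ii) holds exactly when $a>1$. For $1<a\le2$, the mean age of the memory is infinite.

*Example 5.2.* For $a>0$, the kernel $\exp(-t^a)$ has property (ii) exactly when $a\le2$. Indeed, symmetric stable densities are positive, while $\exp(-|t|^a)$ is not positive definite for $a>2$. The sliding window $\mathbf 1_{[0,1]}$ and the kernel $\max(1-t,0)$ satisfy $K_c(2\pi)=0$. They show that the restriction on $L$ in Theorem 5.1 cannot be dropped.

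## 6. Rate of convergence and analytic potentials

In this section, $K\ge0$ is nonincreasing and satisfies $(C)$. We normalize $\int_0^\infty K=1$ and set
$$e(r)=\int_r^\infty|g|^2\,dt,\qquad M(r)=\max_{0\le t\le r}\Big|\int_0^tg\,ds\Big| .$$
The following lemma does not use convexity.

**Lemma 6.1.** *Let $x$ be a bounded solution. Then $g\in L^2$, $g(t)\to0$, and $\Phi(x(t))$ has a limit $\Phi_\infty$. Define*
$$a_j=2^je(4^j)^{1/2},\qquad\beta_j=2^j\Big(\int_{4^j}^\infty K^2\Big)^{1/2},\qquad\delta_j=\Big(\int_{4^j}^{4^{j+1}}|\Phi(x)-\Phi_\infty|\,dt\Big)^{1/2}.$$
*Then $\sum_{j\ge0}\beta_j<+\infty$ and, for all large $j$,*
$$a_{j+1}\le\tfrac14a_j+C\delta_j+CM(4^j)\beta_j. \tag{12}$$

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla\Phi$ on a ball containing the trajectory. For $0\le s<T$, set
$$w=g\,\mathbf 1_{[s,T]},\qquad f_s(t)=\int_0^sK(t-\tau)g(\tau)\,d\tau\quad(t>s),\qquad F(s)=\int_s^\infty|f_s|^2\,dt .$$
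On $(s,T)$ we have $\dot x=-K*w-f_s$. Therefore
$$\Phi(x(s))-\Phi(x(T))=\frac1{2\pi}\int K_c|\widehat w|^2d\omega+\int_s^T\langle g,f_s\rangle\,dt, \tag{13}$$
and the function $w_1=\dot g\,\mathbf 1_{[s,T]}$ satisfies $\|w_1\|\le L(\|w\|+F(s)^{1/2})$. Integration by parts gives $|\omega|\,|\widehat w(\omega)|\le|g(s)|+|g(T)|+|\widehat{w_1}(\omega)|$. It follows that
$$\frac1{2\pi}\int_{|\omega|>4L}|\widehat w|^2d\omega\le\frac12\|w\|^2+C\big(F(s)+|g(s)|^2+|g(T)|^2\big).$$
Since $K_c$ is positive, with a positive minimum on $[-4L,4L]$, formula (13) and Young's inequality give
$$\int_s^T|g|^2dt\le C\big(|\Phi(x(s))-\Phi(x(T))|+F(s)+|g(s)|^2+|g(T)|^2\big). \tag{14}$$
Taking $s=0$ shows that $g\in L^2$. As $g$ is Lipschitz, it tends to $0$. Moreover $\dot x\in L^2$, so $\langle g,\dot x\rangle$ is integrable and $\Phi_\infty$ exists.

Now let $s\in[2r,4r]$, and split the integral defining $f_s$ at $\tau=r$. The weight $\tau\mapsto K(t-\tau)$ is nonnegative and nondecreasing, so Abel's inequality gives
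$$\Big|\int_0^rK(t-\tau)g(\tau)\,d\tau\Big|\le2M(r)K(t-r)\qquad(t>r). \tag{15}$$
By the Cauchy–Schwarz inequality, the squared norm of the other part is at most $\int_r^sK(t-\tau)|g(\tau)|^2d\tau$. With $\overline K(u)=\int_u^\infty K$, we deduce that
$$F(s)\le8M(r)^2\int_r^\infty K^2+2\int_r^s\overline K(s-\tau)|g(\tau)|^2d\tau .$$
Let $T\to+\infty$ in (14) and average over $s\in[2r,4r]$. This yields
$$e(4r)\le\frac Cr\Big(1+\int_0^{3r}\overline K\Big)e(r)+\frac Cr\int_{2r}^{4r}|\Phi(x)-\Phi_\infty|\,dt+CM(r)^2\int_r^\infty K^2 .$$
The coefficient of $e(r)$ tends to $0$, because $\overline K(u)\to0$. Taking $r=4^j$ proves (12).

Finally, monotonicity gives $\beta_j\le2^j\sum_{i\ge j}2^{i+1}K(4^i)$. Hence $\sum_j\beta_j\le4\sum_i4^iK(4^i)$, which is finite since $K$ is nonincreasing and integrable. □

### 6.1. Convex potentials

**Theorem 6.1.** *Let $K\ge0$ be nonincreasing and satisfy $(C)$, and let $\Phi$ be admissible. Then every solution of $(M)$ satisfies*
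$$\Phi(x(t))-\min\Phi=o(1/t).$$
*If $\Phi$ is also even, then $x(t)$ converges strongly.*

*Proof.* By Theorem 4.1, $x$ and $M$ are bounded and $\delta_j\to0$. Then (12) gives $a_j\to0$, so $e(r)=o(1/r)$. Likewise $\beta_j\to0$ gives $\int_r^\infty K^2=o(1/r)$. By (15),
$$\|\dot x\|_{L^2(2r,+\infty)}\le e(r)^{1/2}+2M(r)\Big(\int_r^\infty K^2\Big)^{1/2}=o(r^{-1/2}).$$
Therefore $\Phi(x(2r))-\min\Phi=-\int_{2r}^\infty\langle g,\dot x\rangle\,dt=o(1/r)$.

Let $\Phi$ be even, so that $0$ is a minimizer. We adapt the argument of [4], with the notation of Section 4. Since $g(t)\to0$ and $y$ is bounded, (5) shows that $|x(t)-y(t)|\to0$. By (6) with $w=-x(T)$,
$$\langle y(T)-y(t),x(T)\rangle\le\int_t^\infty\psi\,ds+T\,\Phi(x(T))\qquad(0\le t\le T).$$
Let $x_\infty$ be the weak limit of $x$. Letting $T\to+\infty$ and then $t\to+\infty$, we get $\limsup|x(T)|^2\le|x_\infty|^2$. So the convergence is strong. □

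### 6.2. Analytic potentials

**Theorem 6.2.** *Let $K\ge0$ be nonincreasing and satisfy $(C)$, and let $\Phi:\mathbb R^n\to\mathbb R$ be real analytic. Then every bounded solution of $(M)$ has finite length and converges to a critical point of $\Phi$.*

*Proof.* Łojasiewicz's inequality [13] states that every critical point $\bar x$ has a neighborhood on which $|\Phi-\Phi(\bar x)|\le C|\nabla\Phi|^p$, for some $C$ and some $p\in(1,2]$. By Lemma 6.1, the cluster points of $x$ form a compact set of critical points on which $\Phi=\Phi_\infty$. A finite covering provides $p\in(1,2]$ such that
$$|\Phi(x(t))-\Phi_\infty|\le C|g(t)|^p\qquad\text{for large }t.$$
By Hölder's inequality, $\delta_j^2\le C\,4^{-j(p-1)}a_j^p$ for large $j$. Hence $\delta_j\le C\,2^{-j(p-1)}(1+a_j)$.

Put $\Sigma_j=1+a_0+\dots+a_j$. Since
$$\int_{4^j}^{4^{j+1}}|g|\,dt\le\sqrt3\,a_j, \tag{16}$$
we have $M(4^j)\le C\Sigma_j$. Thus (12) gives $a_{j+1}\le\frac14a_j+\eta_j\Sigma_j$ for large $j$, where $\eta_j=C(2^{-j(p-1)}+\beta_j)$ is summable. Summing over $j$, we obtain
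$$\frac34\,\Sigma_{i+1}\le C+\sum_{j\le i}\eta_j\Sigma_j .$$
By the discrete Gronwall lemma, $(\Sigma_j)$ is bounded. Then $g\in L^1$ by (16), so $\dot x=-K*g\in L^1$. The limit of $x$ is critical because $g(t)\to0$. □

*Remark 6.1.* If $\Phi$ is coercive, (3) shows that every solution is bounded.

## 7. The power kernel

We finally consider
$$K(t)=\frac{t^{\gamma-2}}{\Gamma(\gamma-1)},\qquad1<\gamma<2. \tag{17}$$
This kernel is not integrable, and Proposition 2.1 gives an unbounded trajectory for a non-coercive potential. For coercive potentials, the long memory speeds up the minimization. The proof combines a truncated form of the usual energy for Volterra equations [8, 18] with the weight $t^2$ of [17].

**Theorem 7.1.** *Let $K$ be given by (17) and let $\Phi$ be admissible. Assume that $\{\Phi\le\Phi(x_0)\}$ has finite diameter $R$. Then the solution of $(M)$ is global and*
$$\Phi(x(t))-\min\Phi\le C_\gamma\,R^2\,t^{-\gamma}\qquad(t>0),$$
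*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Assume $\min\Phi=0$ and fix a minimizer $z$. The kernel $K$ is a positive mixture of decaying exponentials, so $\int_0^T\langle g,K*g\rangle\,dt\ge0$ by (2). Hence $\Phi(x(t))\le\Phi(x_0)$, and $x$ is global. Below, $C$ depends only on $\gamma$.

Set $m(r)=r^{1-\gamma}/\Gamma(2-\gamma)$ and $\nu(r)=-m'(r)=(\gamma-1)m(r)/r$. The velocity $v=\dot x$ satisfies $v(0)=0$ and $\dot v=-Kg(0)-K*\dot g$, so it is $\mathcal C^1$ on $(0,+\infty)$. Since $m*K=1$, we get $m*\dot v=-g$.

Let $\varepsilon\in(0,\frac12)$, to be fixed later, and put $\rho=\varepsilon t$, $\mu=m(\rho)$. Splitting $m=\max(m-\mu,0)+\min(m,\mu)$ and integrating by parts, we find
$$-g(t)=\int_0^\rho\nu(r)\big(v(t)-v(t-r)\big)\,dr+\mu v(t)-f(t),\qquad f(t)=\int_\rho^t\nu(r)v(t-r)\,dr. \tag{18}$$
As $\nu$ decreases, Abel's inequality gives $|f|\le R\nu(\rho)\le R\mu/\rho$.

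For $w$ of class $\mathcal C^1$ on $(0,+\infty)$, write $[w](t)=\int_0^\rho(m(r)-\mu)\,w(t-r)\,dr$. Then
$$\frac d{dt}[w]=\int_0^\rho\nu(r)\big(w(t)-w(t-r)\big)\,dr+\varepsilon\nu(\rho)\int_0^\rho w(t-r)\,dr. \tag{19}$$
Define $P=[v]$, $Q=[\,|v|^2]$, $E=\Phi(x)+Q/2$, and
$$\Delta=\mu|v(t)|^2+\frac12\int_0^\rho\nu(r)\,|v(t)-v(t-r)|^2dr .$$
We have $\int_0^\rho m=\rho\mu/(2-\gamma)$, and $m\le C\rho\nu$ on $(0,\rho]$. Hence $\int_0^\rho m(r)|v(t-r)|^2dr\le C\rho\Delta$, which implies
$$Q\le C\rho\Delta,\qquad\nu(\rho)\int_0^\rho|v(t-r)|^2dr\le C\Delta,\qquad|P|^2\le C\rho\mu Q\le C\rho^2\mu\Delta. \tag{20}$$
From (18), (19), (20) and the identity $|a|^2-|b|^2=2\langle a,a-b\rangle-|a-b|^2$, we obtain
$$|\dot P+g|\le\sqrt{\mu\Delta}+\frac{2R\mu}\rho,\qquad\dot E\le-(1-C\varepsilon)\Delta+\frac R\rho\sqrt{\mu\Delta}.$$

Consider $V=t^2E+2t\langle P,x-z\rangle$. Its derivative is
$$\dot V=2t\big(\Phi(x)-\langle g,x-z\rangle\big)+tQ+t^2\dot E+2t\langle P,v\rangle+2\big\langle P+t(\dot P+g),x-z\big\rangle .$$
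The first term is nonpositive by convexity. The preceding bounds give
$$\dot V\le-(1-C\varepsilon)\,t^2\Delta+\frac C\varepsilon\big(Rt\sqrt{\mu\Delta}+R^2\mu\big),$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le1/2$. By Young's inequality, $\dot V\le CR^2t^{1-\gamma}$. Since $V(0^+)=0$, we get $V\le CR^2t^{2-\gamma}$.

Finally, (20) gives $2tR|P|\le\frac12t^2Q+CR^2t^{2-\gamma}$. Therefore $t^2\Phi(x(t))\le CR^2t^{2-\gamma}$. □

*Remark 7.1.* This uniform bound is sharp up to the value of $C_\gamma$. For $\Phi(\xi)=\frac\lambda2\xi^2$ and $x_0=1$, we have $R=2$ and $x(t)=E_\gamma(-\lambda t^\gamma)$, where $E_\gamma$ is the Mittag-Leffler function. Given $t$, the choice $\lambda=c\,t^{-\gamma}$ with a small fixed $c>0$ yields $\Phi(x(t))=\frac c2E_\gamma(-c)^2\,t^{-\gamma}$.

## References

[1] S. Aizicovici, H. Petzeltová, Asymptotic behavior of solutions of a conserved phase-field system with memory, *J. Integral Equations Appl.* 15 (2003), no. 3.

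[2] F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, *SIAM J. Control Optim.* 38 (2000), 1102–1119.

[3] H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, *Math. Program.* 168 (2018), 123–175.

[4] R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.* 18 (1975), 15–26.

[5] A. Cabot, Asymptotics for a gradient system with memory term, *Proc. Amer. Math. Soc.* 137 (2009), 3013–3024.

[6] H. V. M. Ferreira, C. A. Tavares, N. H. T. Lemes, J. P. C. dos Santos, An overview of the fractional-order gradient descent method and its applications, arXiv:2601.03318.

[7] X. Goudou, J. Munier, Asymptotic behavior of solutions of a gradient-like integrodifferential Volterra inclusion, *Adv. Math. Sci. Appl.* 15 (2005), 509–525.

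[8] G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

[9] A. Haraux, M. A. Jendoubi, Convergence of solutions of second-order gradient-like systems with analytic nonlinearities, *J. Differential Equations* 144 (1998), 313–320.

[10] U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.

[11] J. J. Levin, J. A. Nohel, On a nonlinear delay equation, *J. Math. Anal. Appl.* 8 (1964), 31–44.

[12] S. Liang, L. Wang, G. Yin, Fractional differential equation approach for convex optimization with convergence rate analysis, *Optim. Lett.* 14 (2020), 145–155.

[13] S. Łojasiewicz, *Ensembles semi-analytiques*, notes I.H.É.S., 1965.

[14] P. Morteza, Nonconvergent Nesterov trajectories for smooth convex objectives, arXiv:2612.36924.

[15] J. A. Nohel, D. F. Shea, Frequency domain methods for Volterra equations, *Adv. Math.* 22 (1976), 278–304.

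[16] O. J. Staffans, Positive definite measures with applications to a Volterra equation, *Trans. Amer. Math. Soc.* 218 (1976), 219–237.

[17] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.* 17 (2016), no. 153, 1–43.

[18] V. Vergara, R. Zacher, Lyapunov functions and convergence to steady state for differential equations of fractional order, *Math. Z.* 259 (2008), 287–309.

[19] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968), 89–108.
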